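\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\opts}{\operatorname{opt_{std}}}
\newcommand{\optb}{\operatorname{opt_{bandit}}}

\title{A short proof of the lower bound on the price of bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online multiclass classification, a learner with standard feedback sees the true label after every guess, and a learner with bandit feedback sees only whether the guess was right. Let $\opts(F)$ and $\optb(F)$ be the optimal mistake bounds for a set $F$ of classifiers under these two kinds of feedback. A theorem of Long, whose proof was corrected by Geneson, says that with $k$ labels the ratio $\optb(F)/\opts(F)$ can be as large as $(1-o(1))k\ln k$.

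We give a short proof from union bounds, with no linear algebra, no second moments, and an adversary whose inputs are fixed in advance. It also gives a stronger result: for every $M \ge 2$ and every large $k$, some $F$ has $\opts(F) = M$ and $\optb(F) \ge (1-o(1))(M-1)k\ln k$. The coefficient $M-1$ is optimal for each $M$.
\end{abstract}

\noindent {\bf Keywords}: online learning, bandit feedback, mistake bounds, random codes

\section{Introduction}

We consider two multiclass versions \cite{almw} of Littlestone's mistake-bound model \cite{ls}. Fix a set $F$ of functions from $X$ to $Y$, where $|Y| = k$. In every round an adversary presents an input from $X$, and a deterministic learner guesses its label. The adversary then reveals the label in the \emph{standard model}, but says only \emph{yes} or \emph{no} in the \emph{bandit model}. Some member of $F$ must be consistent with all of the adversary's answers. We write $\opts(F)$ and $\optb(F)$ for the smallest bounds on the number of wrong guesses that a learner can guarantee in the two models.

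Long \cite{long} showed that $\optb(F) \le (1+o(1))(k\ln k)\opts(F)$ for every $F$. He also stated the matching lower bound: for each $M > 2$ and infinitely many $k$, there is a set $F$ with
\begin{equation}\label{old}
\opts(F) = M \quad\text{and}\quad \optb(F) \ge (1-o(1))\,M k\ln k.
\end{equation}
Geneson \cite{geneson} found and repaired an error in the proof. For fixed $M$ the repaired argument gives $(1-o(1))(M-2)k\ln k$, as recorded in \cite{gt}, so the $o(1)$ in \eqref{old} tends to zero as $k$ and $M$ both grow. We check at the end of this note that $M$ does have to grow.

The proof in \cite{long, geneson} takes $F$ to be the linear functions over a prime field. Linear algebra, a covariance calculation and Chebyshev's inequality produce an input that splits the surviving functions almost evenly, and a recurrence tracks how many survive each round. Feng et al.\ \cite{feng} extended this argument to several inputs per round. Geneson and Tang \cite{gt} computed the second moment by counting collisions and obtained a lower bound of $\Omega(k \ln k)$ for $M = 2$. Geneson, Li and Tang \cite{glt} used partial orderings to construct sets with $\opts(F) = O(M)$ and $\optb(F) = \Omega(Mk\ln k)$.

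Our proof needs only two properties of $F$. If any $M$ values determine a member of $F$, then a standard learner makes at most $M$ mistakes. If $F$ meets every large product set, then a bandit adversary can run through a fixed list of inputs and reject every guess. One random construction provides both properties. In the next section we use it to obtain
\[
\opts(F) = M \quad\text{and}\quad \optb(F) \ge (1-o(1))(M-1)k\ln k
\]
for all $M \ge 2$ and all large $k$, prime or not. \emph{Here and below, asymptotic notation refers to $k \to \infty$ and is uniform in $M$.} Since $M-1 = (1-1/M)M$, this implies \eqref{old}. Unlike the set of linear functions, our $F$ is not explicit.

The ingredients are familiar. Discarding words that lie too close to earlier ones is the idea behind Gilbert's bound for codes \cite{gilbert}. That a random set meets all large product sets is a standard union bound; Linial et al.\ \cite{llsz} study explicit sets of this kind. Geneson and Tang \cite{gt} also repeat each input many times, and Chase and Mehalel \cite{cm} use random classes for lower bounds in the related apple tasting model. To our knowledge, the combination below and the lower bound with coefficient $M-1$ are new.

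\section{New proof}

Let $X = \{1, \dots, n\}$ and $Y = \{1, \dots, k\}$, and let $M \le n$ and $s \le k$ be positive integers. A \emph{box} is a set of the form
\[
B = \{f : X \to Y \mid f(x) \in B_x \text{ for all } x \in X\},
\]
where each $B_x$ is a subset of $Y$ of size $s$. There are at most $2^{kn}$ boxes.

\begin{lem}\label{code}
Suppose that
\begin{equation}\label{cond}
4kn\binom{n}{M}\left(\frac{k}{s}\right)^{n} \le s^M.
\end{equation}
Then there is a set $F$ of functions from $X$ to $Y$ that meets every box, and in which any two distinct functions agree on fewer than $M$ inputs.
\end{lem}

\begin{proof}
Put $v = (s/k)^n$ and $N = \lceil 2kn/v \rceil$. Draw functions $f_1, \dots, f_N$ from $X$ to $Y$ independently and uniformly at random. Discard $f_i$ if it agrees with some earlier draw on at least $M$ inputs, and let $F$ consist of the draws that are kept. Then $F$ has the second property.

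Fix a box $B$ and condition on $f_1, \dots, f_{i-1}$. The draw $f_i$ lands in $B$ with probability $v$. Given that it does, its values are independent and uniform on the sets $B_x$, so it agrees with a given function on $M$ given inputs with probability at most $s^{-M}$. It is then discarded with probability at most $(N-1)\binom{n}{M}s^{-M}$, which is at most $1/2$ by \eqref{cond}.

So whatever the earlier draws were, $f_i$ lands in $B$ and is kept with probability at least $v/2$. Hence $F$ misses $B$ with probability at most $(1-v/2)^N \le e^{-kn}$, and it misses some box with probability at most $2^{kn}e^{-kn} < 1$.
\end{proof}

Each of the two properties in the lemma controls one of the two models.

\begin{thm}\label{main}
There is a constant $k_0$ such that for all $M \ge 2$ and $k \ge k_0$, some set $F$ of functions with $k$ labels satisfies $\opts(F) = M$ and $\optb(F) \ge (1-o(1))(M-1)k\ln k$.
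\end{thm}

\begin{proof}
Take $F$ from Lemma \ref{code}, with $n$ and $s$ chosen below.

In the standard model, let the learner always guess according to a member of $F$ that fits the labels seen so far. Its mistakes occur on distinct inputs, so after $M$ of them only one member of $F$ fits. Thus $\opts(F) \le M$. To get equality, add functions to $F$ one at a time. Each addition raises $\opts$ by at most $1$, since a learner can follow the new function until it errs and then start an optimal learner for the old set. The set of all functions has $\opts = n \ge M$, so we can stop when $\opts(F) = M$. The enlarged set still meets every box.

In the bandit model, let the adversary present each input $k-s$ times and always say \emph{no}. Whatever the learner does, each input $x$ has a set $B_x$ of $s$ labels that are never guessed at $x$. These sets define a box, and a member of $F$ in that box is consistent with every answer. Thus $\optb(F) \ge n(k-s)$.

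Finally, let $\ell = \lceil (\ln k)^2 \rceil$ and $n = M\ell$. Condition \eqref{cond} is equivalent to $4n\binom{n}{M}(k/s)^{n+M} \le k^{M-1}$, so it holds for
\[
s = \lceil ke^{-\delta} \rceil, \qquad \text{where } \delta = \frac{(M-1)\ln k - \ln\left(4n\binom{n}{M}\right)}{n+M}.
\]
Since $4n \le (4\ell)^M$ and $\binom{n}{M} \le (e\ell)^M$, the subtracted logarithm is $O(M \ln\ln k)$. The denominator is $(1+1/\ell)n$, so $n\delta = (1-o(1))(M-1)\ln k$. In particular $\delta = \Theta(1/\ln k)$, so $1 \le s \le k$ for large $k$, and
\[
n(k-s) = n\lfloor k(1-e^{-\delta}) \rfloor = (1-o(1))\,nk\delta = (1-o(1))(M-1)k\ln k. \qedhere
\]
\end{proof}

This finishes the proof of \eqref{old}. We close by showing that $M-1$ cannot be replaced by anything larger, so that \eqref{old} would be false if it were read with $M$ fixed. The algorithm is Long's \cite{long}. We only count its last mistakes separately, as Geneson and Tang \cite{gt} did when they proved the case $M = 2$.

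\begin{prop}\label{upper}
If $F$ has $k$ labels and $\opts(F) = M \ge 2$, then $\optb(F) \le (1+o(1))(M-1)k\ln k$.
\end{prop}

\begin{proof}
Assume that $k \ge 3$, and put $K = k\ln k$ and $c = 1 - 1/\ln k$. Let $A$ be an optimal standard learner, which guesses a fixed label on histories that fit no member of $F$. The bandit learner maintains copies of $A$, starting from one copy with an empty history. Each copy has a history of $j \le M$ labeled inputs, on all of which it erred, and has weight $K^{M-j}$.

On input $x$, the learner guesses the label predicted by the greatest weight of copies. If the answer is \emph{no}, each copy that predicted this label is deleted if $j = M$. If $j < M$, it is replaced by $k-1$ copies, one for each other label $y$, with $(x,y)$ appended to the history. No other changes are made.

Let $f \in F$ be consistent with all the answers. Some copy always has a history labeled by $f$, because $A$ cannot err $M+1$ times on $f$. So the total weight $W$, initially $K^M$, stays at least $1$. The guessed label has weight at least $\max(W/k, 1)$, and $(k-1)/K < 1-c$, so each mistake lowers $W$ by at least $c\max(W/k, 1)$. There are therefore at most $1 + (k/c)\ln(K^M/k)$ mistakes while $W > k$, and at most $k/c$ after that. The bound follows because $\ln(K^M/k) = (M-1)\ln k + M\ln\ln k$.
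\end{proof}

By Theorem \ref{main} and Proposition \ref{upper}, for every $M \ge 2$ the largest value of $\optb(F)$ over sets with $k$ labels and $\opts(F) = M$ is $(1+o(1))(M-1)k\ln k$. For $M = 2$, a case that Long \cite{long} asked about, this supplies the leading constant in the $\Theta(k\ln k)$ bound of \cite{gt}.

\end{document}
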